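# Exact Signal Separation for Screening with Subsampled U-Statistics: A Poisson Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical Federated Feature Screening (VFS) screens $p$ features with two-sample U-statistics computed from $n_1$ rare cases and a subsample of controls. Its main guarantee assumes exponential tails and specifies a sufficient signal gap only through its order. We construct a rule from the same kernel that needs only a finite kernel variance and a bound on the error scale of the irrelevant features. We then determine the gap needed to retain all $m$ true features and fewer than $d$ others, including its constant. The result assumes $1\ll\log(p/d)\ll n_1$, $\log m=O(\log(p/d))$, and that an explicit higher-order remainder is negligible. The gap is sufficient for every kernel of fixed order and is necessary already for the mean-difference kernel. It is given by a Poisson testing problem. When true and irrelevant features have different standard errors, the gap suggested by normal approximation can be unattainable by any rule.

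## 1 Introduction

In vertical federated learning, one party holds the labels and others hold the features. Joint training on encrypted data is expensive, so it helps to discard irrelevant features first. Yin, Wang, Zhu, Zhu and Huang [19] proposed VFS for this purpose, allowing the cases to be a vanishing fraction of the $n$ observations.

Their main result, Theorem 1 of [19], concerns a subsampled U-statistic $\tilde T_j$ with mean $\theta_j$. For features with exponential tails it gives
$$
\Pr\{|\tilde T_j-\theta_j|\ge n_1^{-\kappa}\}=O\big(e^{-C_1n_1^{1-2\gamma-2\kappa}}+ne^{-C_2n_1^{\gamma}}\big),\tag{1}
$$
together with screening consistency and a model size bound. The best exponent in (1) is $n_1^{(1-2\kappa)/3}$. Median-of-means methods [9] raise it to the order $n_1^{1-2\kappa}$, but lose a large constant. Neither result identifies the signal strength at which screening becomes possible.

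A normal approximation suggests an answer. If the statistics of true and irrelevant features have standard errors $\sigma'$ and $\sigma$, it predicts the gap $\sigma'\sqrt{2x}+\sigma\sqrt{2y}$, where $x=\log m$ and $y=\log(p/d)$. We show that, when only the standard errors are constrained, the correct gap is instead given by
$$
G(\sigma',\sigma;x,y)^2=\inf_{0<w<1}\frac{\{wx+(1-w)y\}\,(\sigma'^2-\sigma^2)^2}{w\sigma'^2+(1-w)\sigma^2-\sigma'^{2w}\sigma^{2(1-w)}}.\tag{2}
$$
At $\sigma'=\sigma$ the ratio is defined by continuity, and the two expressions agree. Our contributions are as follows.

**A finite-sample guarantee.** Theorem 1 gives a convergence rate, screening consistency and a model size bound for any square-integrable kernel, down to error probabilities $e^{-cn_1}$. The features may be arbitrarily dependent, and $n$ does not enter the bounds.

**The exact boundary.** Under the growth and remainder conditions in the abstract, Theorem 2 shows that (2) is sufficient for all kernels of fixed order. It is necessary for the mean-difference kernel. For equal standard errors it is also necessary for every fixed nondegenerate kernel, among rules that use the subsample.

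**A separation inequality for polynomials.** We encode each feature by one polynomial. Hadamard's three-circles theorem then reduces kernels of every order to a comparison of two Bernoulli laws.

## 2 Related works

**Feature screening.** Sure screening originates with Fan and Lv [6]. The truncation argument behind (1) follows Li, Zhong and Zhu [12], and the rare-event statistics come from Huang, Wang and Zhu [8]. Sharp selection thresholds are known in the Gaussian sequence model with a common variance [2]. They correspond to $\sigma'=\sigma$ in (2).

**Sharp constants for a mean.** Catoni [3] attained the Gaussian constant when the variance is known, and Lee and Valiant [11] did so when it is unknown. Convex duality gives nearly optimal tests between convex hypotheses [7], and convex analysis has recently been applied to optimal heavy-tailed mean estimation [17]. Nishiyama [14] showed that two-point laws minimize the Hellinger distance and related divergences for given means and variances. Our Lemma 3 is an analogue of that fact for polynomials. The convex arguments do not apply directly here, because the mean of a higher-order kernel is nonlinear in the distribution.

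**Heavy-tailed U-statistics.** The closest work is that of Joly and Lugosi [9], whose finite-variance bounds involve the full kernel variance and non-sharp constants. Minsker and Wei [13] treat matrix-valued kernels. Moderate deviation theorems for studentized U-statistics [4, 18] give finer, relative-error approximations. They require nondegeneracy, more than two moments of the projections and a domination condition on the kernel, and reach error probabilities $e^{-o(n_1^{1/3})}$ at best. We obtain the sharp exponent down to $e^{-o(n_1)}$.

**Tools.** We use the Gaussian moment bounds of Latała [10] in the form of Adamczak and Wolff [1], the link between symmetric statistics and Gaussian chaos [5], and integration by parts in the style of Nourdin and Peccati [15]. Dominating a polynomial by powers of Hermitian forms is an idea from the reduction theory of binary forms [16]. For one-argument kernels, our product statistics are normalized elementary symmetric polynomials, which also appear in recent tests for nonnegative means (see [20]).

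## 3 Methodology

### 3.1 Notations and background

We condition on the labels. There are $n_0$ controls and $n_1$ cases, all independent and identically distributed within each class. Each control is selected independently with probability $sn_1/n_0\le1$, where $s\ge1$. Let $\tilde n_0$ be the number selected, and put $N_0=sn_1$ and $N_1=n_1$.

The kernel $h$ takes $m_0\ge1$ controls and $m_1\ge1$ cases and is symmetric within each class. Its order is $r=m_0+m_1$. We write $h_j$ for $h$ applied to feature $j$, and $\theta_j=\mathrm Eh_j$. A feature may be a vector, so fixed groups of features are included. The set of true features is $\mathcal F$, with $|\mathcal F|=m$.

For $u,v>0$ and $0<w<1$, define
$$
H_w(u,v)=wu+(1-w)v-u^wv^{1-w},\qquad \Phi_w(u,v)=\frac{H_w(u,v)}{(u-v)^2},
$$
with $\Phi_w(u,u)=w(1-w)/(2u)$. Then (2) reads $G^2=\inf_w\{wx+(1-w)y\}/\Phi_w(\sigma'^2,\sigma^2)$.

### 3.2 Screening algorithm

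The statistic $\tilde T_j$ must be modified, since under a variance assumption even a sample mean can have polynomial tails. Fix an accuracy $\varepsilon\in(0,1]$, a number $L\ge1$ and a level $y\in(0,L]$. Fix also a threshold $\delta\ge0$ and a scale $\tau_0>0$. Set
$$
\eta=\varepsilon/(10r),\qquad D=\lceil2L/\varepsilon\rceil,\qquad K=\lceil rD/\eta\rceil.
$$

**Step 1 (Blocks).** In index order, divide the selected controls into $K$ blocks of size $b_0=\lfloor\tilde n_0/K\rfloor$ and the cases into $K$ blocks of size $b_1=\lfloor n_1/K\rfloor$. Drop the remainders. If $b_0b_1=0$, retain every feature and set all estimates to zero.

**Step 2 (Product statistics).** Put $U_{j,0}=1$. For $1\le\ell\le D$, let
$$
U_{j,\ell}(t)=\text{average of }\prod_{i=1}^{\ell}\{h_j(S_i)-t\}.
$$
Each $S_i$ is an ordered tuple of $m_0$ controls and $m_1$ cases. The average runs over all choices in which the $\ell r$ observations lie in distinct blocks. Define
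$$
B_j(t,\tau)=\sum_{\ell=0}^{D}\binom D\ell\frac{U_{j,\ell}(t)^2}{(D\tau^2)^\ell},\qquad t\in\mathbb R,\ \tau>0.
$$

**Step 3 (Screening and estimation).** Output
$$
\hat{\mathcal F}=\Big\{j:\min_{|t|\le\delta}B_j(t,\tau_0)\ge e^y\Big\},\qquad
\hat T_j=\inf\big\{t+(1+\varepsilon)\tau\sqrt{2y}:B_j(t,\tau)<e^y\big\}.
$$
The infimum is over both $t$ and $\tau$. In particular, $\hat T_j$ needs no information about variances.

**Remark 1 (Computation).** The rule uses the data only through at most $K^r$ block averages of $h_j$. These are sums of kernel values with label-dependent weights, so they can be formed under additive homomorphic encryption. A recursion over the set of used blocks gives all $U_{j,\ell}$ in $4^K\mathrm{poly}(K)$ operations. For fixed $r,\varepsilon$ and $L=O(\log p)$ this is polynomial in $p$, with a large exponent. We claim no improvement in cost or privacy.

## 4 Theoretical analysis

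### 4.1 Standard error and remainder

Fix a feature with class laws $P_0,P_1$. Let $\mathcal H=L_0^2(P_0)\oplus L_0^2(P_1)$, where the subscript denotes mean zero. For $f=(f_0,f_1)\in\mathcal H$, expand
$$
Q(f)=\mathrm E\Big[(h-\theta)\prod_{l=0}^1\prod_{i=1}^{m_l}\Big(1+\frac{f_l(X_i^{(l)})}{\sqrt{N_l}}\Big)\Big]=\sum_{k=1}^r\langle A_k,f^{\otimes k}\rangle.\tag{3}
$$
The symmetric tensor $A_k$ collects the rescaled Hoeffding components of order $k$. For a partition $\mathcal J$ of $\{1,\dots,k\}$, let $\|A_k\|_{\mathcal J}$ be the supremum of $\langle A_k,\bigotimes_{I\in\mathcal J}v_I\rangle$ over unit vectors $v_I\in\mathcal H^{\otimes I}$. Define
$$
\sigma^2=\sum_{k=1}^rk!\,\|A_k\|_{\rm HS}^2,\qquad
\rho(L)=\sum_{k=2}^r\ \sum_{|\mathcal J|\ge2}L^{(|\mathcal J|-1)/2}\|A_k\|_{\mathcal J}.
$$
We write $\sigma_j$ and $\rho_j$ for feature $j$.

The quantity $\sigma^2$ is Hoeffding's variance formula for sample sizes $N_0,N_1$, with powers in place of falling factorials. We therefore call $\sigma$ the standard error. Its first-order part is $(m_1^2\xi_{0,1}+m_0^2\xi_{1,0}/s)/n_1$ in the notation of [19]. If $\mathrm{Var}(h)\le V$, then $\|A_k\|_{\mathcal J}\le\|A_k\|_{\rm HS}\le C_r\sqrt V n_1^{-k/2}$. Hence, for $1\le L\le n_1$,
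$$
\sigma\le C_r\sqrt{V/n_1},\qquad\rho(L)\le C_r\sqrt{VL}/n_1.\tag{4}
$$

### 4.2 Finite-sample properties

We use two conditions.

(A1) **(Finite Variance)** $\mathrm Eh_j^2<\infty$ for every $j$.

(A2) **(Confidence Range)** $1\le L\le cn_1$, for a sufficiently small $c=c(r,\varepsilon)>0$.

**Theorem 1 (Screening under Finite Variance).** *There is a constant $C=C(r,\varepsilon)$ with the following property. Assume (A1) and (A2), let $0\le x\le L$, and let $\tau_j$ be positive numbers with*
$$
\tau_j\ge(1+\varepsilon)\sigma_j+C\rho_j(L),\qquad 1\le j\le p.
$$

*(1) Convergence Rate: For every $j$,*
$$
\Pr\big\{|\hat T_j-\theta_j|>(1+\varepsilon)\tau_j\sqrt{2y}\big\}\le4\varepsilon^{-1}e^{-y}.
$$

*(2) Screening Consistency: If $|\theta_j|>\delta+(1+\varepsilon)G(\tau_j,\tau_0;x,y)$ for every $j\in\mathcal F$, then*
$$
\Pr\{\mathcal F\not\subset\hat{\mathcal F}\}\le4\varepsilon^{-1}me^{-x}.
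$$

*(3) Model Size Bound: Let $\mathcal I=\{j:|\theta_j|\le\delta,\ \tau_j\le\tau_0\}$. For every $d\ge1$,*
$$
\Pr\{|\hat{\mathcal F}\cap\mathcal I|\ge d\}\le4\varepsilon^{-1}(p/d)e^{-y}.
$$
*In particular, if $\delta>0$ and $\max_j\tau_j\le\tau_0$, then $|\hat{\mathcal F}|\le\delta^{-1}\sum_j|\theta_j|$ with probability at least $1-4\varepsilon^{-1}pe^{-y}$.*

The tail condition in [19], together with the linear growth of $h$ used in its proof, bounds $\mathrm{Var}(h_j)$ uniformly. By (4), all scales can then be taken of order $n_1^{-1/2}$. Under the signal gap $2n_1^{-\kappa}$ of [19], place $\delta$ in the middle of the gap and take $x=y=L=c'n_1^{1-2\kappa}$. All three conclusions then hold with $e^{-c'n_1^{1-2\kappa}}$ in place of the right side of (1). Neither exponential tails nor a restriction on the imbalance is needed.

### 4.3 The exact boundary

Let $n_1\to\infty$ with the kernel order fixed. For an integer $d\ge1$, say that a rule *succeeds* if
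$$
\mathcal F\subset\hat{\mathcal F}\quad\text{and}\quad|\hat{\mathcal F}|<m+d.
$$
Thus $d=1$ is exact recovery. Put $x_*=\log m$ and $y_*=\log(p/d)$, and let $\bar\sigma_0,\bar\sigma_1$ be positive sequences.

(A3) **(Growth)** $1\le m\le p/2$, $y_*\to\infty$, $y_*=o(n_1)$, $x_*/y_*\to\alpha\in[0,\infty)$, and $\bar\sigma_1/\bar\sigma_0$ is constant.

Fix a nonnegative sequence $\omega\to0$. Let $\mathcal M_h(\Delta)$ consist of all sets $\mathcal F$ of size $m$ and all feature distributions satisfying (A1) and
$$
\begin{aligned}
&|\theta_j|\le\delta,\quad\sigma_j\le\bar\sigma_0&&(j\notin\mathcal F),\\
&|\theta_j|\ge\delta+\Delta,\quad\sigma_j\le\bar\sigma_1&&(j\in\mathcal F),\\
&\rho_j(y_*)\le\omega\bar\sigma_0&&(1\le j\le p).
\end{aligned}
$$
Rules may depend on the parameters of this class.

**Theorem 2 (Exact Signal Separation).** *Assume (A3), fix $\beta\in(0,1)$, and let $\Delta_*=G(\bar\sigma_1,\bar\sigma_0;x_*,y_*)$.*

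*(1) Sufficiency: If $\Delta\ge(1+\beta)\Delta_*$, then for every sequence of kernels of the given order, the suitably tuned rule of Section 3.2 succeeds with probability tending to one, uniformly over $\mathcal M_h(\Delta)$.*

*(2) Necessity: Let $h=m_1^{-1}\sum_iX_i^{(1)}-m_0^{-1}\sum_iX_i^{(0)}$. If $\Delta\le(1-\beta)\Delta_*$, then the worst-case success probability of every rule over $\mathcal M_h(\Delta)$ tends to zero, even if the rule uses all controls.*

*(3) Necessity for Each Kernel: Fix $s$, a square-integrable kernel, and class laws with $\theta=0$ and $A_1\ne0$. Let $\sigma$ be their standard error. There are class laws with standard error $(1+o(1))\sigma$ and kernel mean at least $(1-\beta)\sigma(\sqrt{2x_*}+\sqrt{2y_*})$ for which the following holds. If irrelevant features follow the first pair of laws and true features the second, independently within each class, then every rule based on the subsample has worst-case success probability over $\mathcal F$ tending to zero.*

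**Remark 2 (The remainder condition).** By (4), $\rho_j(y_*)=o(\bar\sigma_0)$ is automatic when the kernel variances are bounded and $\bar\sigma_0\asymp n_1^{-1/2}$. The condition also covers degenerate group statistics. If the kernel is a sum of functions of two observations, as distance covariance is, then $\rho(L)=\sqrt L\|A_2\|_{\rm op}$. Summing a fixed such kernel over $g$ i.i.d. coordinates multiplies $\sigma^2$ by $g$ and leaves $\|A_2\|_{\rm op}$ unchanged. Thus $\rho(y_*)=o(\sigma)$ when $g\gg y_*$.

**Corollary 1 (Comparison with Normal Approximation).** *Assume (A3) and put $\Delta_N=\bar\sigma_1\sqrt{2x_*}+\bar\sigma_0\sqrt{2y_*}$. If $\alpha=1$, then $\lim\Delta_*/\Delta_N\le1$ for every ratio $\bar\sigma_1/\bar\sigma_0$. If $\alpha\ne1$, this limit exceeds one for some ratios and is below one for others. If $\alpha=0$ and $\bar\sigma_1\ne\bar\sigma_0$, then*
$$
\Delta_*^2\sim\frac{(\bar\sigma_1^2-\bar\sigma_0^2)^2\,\log(p/d)}{\bar\sigma_1^2\log(\bar\sigma_1^2/\bar\sigma_0^2)-\bar\sigma_1^2+\bar\sigma_0^2}.
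$$

For example, take $m$ bounded and $\bar\sigma_1=2\bar\sigma_0$. Normal approximation predicts a gap of about $1.41\,\bar\sigma_0\sqrt{\log(p/d)}$, whereas the exact constant is about $1.88$.

## 5 Conclusion

We have replaced the tail and imbalance conditions of the VFS theorem by a variance assumption, and its signal condition by an explicit boundary. The boundary is exact when the higher-order remainder is negligible.

Three limitations remain. First, for a degenerate kernel with a few dominant eigenvalues, Theorem 1 applies but we do not claim a sharp constant. Second, as in the signal condition of [19], the class in Theorem 2(2) describes irrelevance through $\theta_j$ and does not require independence from the label. Third, the rule is a theoretical construction, and we have not evaluated it numerically.

## References

[1] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015. arXiv:1304.1826.

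[2] C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.*, 2018.

[3] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[4] J. Chang, Q.-M. Shao, and W.-X. Zhou. Cramér-type moderate deviations for Studentized two-sample U-statistics with applications. *Ann. Statist.*, 2016.

[5] E. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.*, 1983.

[6] J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B*, 2008.

[7] A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.*, 2015.

[8] D. Huang, L. Wang, and L. Zhu. Do more observations bring more information in rare events? arXiv:2506.13671, 2025.

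[9] E. Joly and G. Lugosi. Robust estimation of U-statistics. *Stochastic Process. Appl.*, 2016.

[10] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.

[11] J. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*, 2021.

[12] R. Li, W. Zhong, and L. Zhu. Feature screening via distance correlation learning. *J. Amer. Statist. Assoc.*, 2012.

[13] S. Minsker and X. Wei. Robust modifications of U-statistics and applications to covariance estimation problems. *Bernoulli*, 2020.

[14] T. Nishiyama. A tight lower bound for the Hellinger distance with given means and variances (2020); Tight lower bounds for α-divergences under moment constraints and relations between different α (2021). arXiv preprints.

[15] I. Nourdin and G. Peccati. Stein's method on Wiener chaos. *Probab. Theory Related Fields*, 2009.

[16] M. Stoll and J. Cremona. On the reduction theory of binary forms. *J. Reine Angew. Math.*, 2003.

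[17] B. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

[18] W. Wu, B. Yang, W.-X. Zhou, and X. Guo. Cramér-type moderate deviations for high-dimensional U-statistics. arXiv:2612.09435, 2026.

[19] H. Yin, L. Wang, Y. Zhu, L. Zhu, and D. Huang. Vertical federated feature screening. *NeurIPS*, 2025.

[20] Y. Zhu and J. Duchi. Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.

## Appendix: Proofs

We drop the feature index where possible. Constants $C$ depend only on $r$ unless stated otherwise.

### A.1 Useful lemmas

**Lemma 1** ([1], Theorem 1.3 and inequality (3))**.** *Let $g$ be a standard Gaussian vector, $f$ a real polynomial of degree at most $r$, and $q\ge2$. Then*
$$
\|f(g)-\mathrm Ef(g)\|_q\le C\sum_{k=1}^r\sum_{\mathcal J}q^{|\mathcal J|/2}\|\mathrm E\nabla^kf(g)\|_{\mathcal J}.
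$$
*For polynomials of any degree, $\|f(g)-\mathrm Ef(g)\|_q\le C\sqrt q\,\||\nabla f(g)|\|_q$ with an absolute constant.*

**Lemma 2 (Properties of $G$).** *If $Z\sim\mathrm{Beta}(1-w,w)$, then*
$$
\Phi_w(u,v)=\mathrm E\frac{Z(1-Z)}{Zu+(1-Z)v}.\tag{5}
$$
*The function $G$ is nondecreasing in each argument. It is homogeneous of degree $1$ in $(\sigma',\sigma)$ and of degree $1/2$ in $(x,y)$. It is positive and continuous for $\sigma',\sigma,y>0$ and $x\ge0$. Finally,*
$$
G(\sigma',\sigma;y,y)\le(\sigma'+\sigma)\sqrt{2y}.\tag{6}
$$

*Proof.* Substitute $z=1/(1+t)$ in the standard integral
$$
u^wv^{1-w}=\frac{\sin\pi w}{\pi}\int_0^\infty\frac{t^{w-1}uv}{u+tv}\,dt.
$$
This gives $u^wv^{1-w}=\mathrm E[uv/\{Zu+(1-Z)v\}]$. Also $wu+(1-w)v=\mathrm E\{(1-Z)u+Zv\}$. Subtracting proves (5), because
$$
\{(1-z)u+zv\}\{zu+(1-z)v\}-uv=z(1-z)(u-v)^2.
$$

Monotonicity and homogeneity follow from (5), as does $G^2\ge2y\min(\sigma^2,\sigma'^2)$. As a function of $x$, $G^2$ is a finite infimum of nondecreasing affine functions. It is therefore concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. Monotonicity and homogeneity then give joint continuity. Taking $w=1/2$ gives (6). ∎

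### A.2 A separation inequality

**Lemma 3.** *For any data set with $b_0b_1>0$, if $B(t,\tau)\le e^y$ and $B(t',\tau')\le e^x$, then*
$$
|t-t'|\le e^{(x+y)/(2D)}\,G(\tau',\tau;x,y).
$$

*Proof.* Assume $\Delta:=|t-t'|>0$, and put $R=\sqrt D\,\tau$ and $R'=\sqrt D\,\tau'$.

*Domination in the complex plane.* The blocks within a class have equal sizes. So any $\ell$ of the $D$ tuples averaged in $U_D$ are uniformly distributed over the choices averaged in $U_\ell$. Writing $h-z=(h-t)+(t-z)$ therefore gives
$$
U_D(z)=\sum_{\ell=0}^D\binom D\ell U_\ell(t)(t-z)^{D-\ell},\qquad z\in\mathbb C.
$$
The leading coefficient of $U_D$ is $(-1)^D$. By Cauchy–Schwarz,
$$
|U_D(z)|^2\le e^y(|z-t|^2+R^2)^D,\qquad|U_D(z)|^2\le e^x(|z-t'|^2+R'^2)^D.
$$

*Reduction to two-point laws.* The points $t+iR$ and $t'+iR'$ lie on a circle with real centre. Let $u<v$ be its intersections with the real axis. There are $a,a'\in(0,1)$ such that
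$$
t=(1-a)u+av,\qquad R^2=a(1-a)(v-u)^2,
$$
and likewise for $t',R',a'$. Consequently $|z-t|^2+R^2=(1-a)|z-u|^2+a|z-v|^2$, and likewise with primes. The function
$$
g(\xi)=\Big(\frac{1-\xi}{v-u}\Big)^DU_D\Big(\frac{v-\xi u}{1-\xi}\Big)
$$
extends to a polynomial with $|g(1)|=1$. It satisfies
$$
|g(\xi)|^2\le e^y(1-a+a|\xi|^2)^D,\qquad|g(\xi)|^2\le e^x(1-a'+a'|\xi|^2)^D.
$$

Fix $w\in(0,1)$ and choose radii $\varrho,\varrho'$ by
$$
\frac{a\varrho^2}{1-a}=\frac{a'\varrho'^2}{1-a'}=\Big(\frac{a'}{1-a'}\Big)^w\Big(\frac a{1-a}\Big)^{1-w}.
$$
Then $\varrho'^w\varrho^{1-w}=1$. By the three-circles theorem, $\log\max_{|\xi|=\varrho}|g(\xi)|$ is convex in $\log\varrho$. Using the first bound at radius $\varrho$ and the second at radius $\varrho'$, we get
$$
1\le e^{wx+(1-w)y}\big\{a'^wa^{1-w}+(1-a')^w(1-a)^{1-w}\big\}^D.\tag{7}
$$

*From Bernoulli to Poisson.* Write $a=\sin^2\phi$ and $a'=\sin^2\phi'$ with $\phi,\phi'\in(0,\pi/2)$. Then $\Delta/(R+R')=|\tan(\phi-\phi')|$. At $w=1/2$, the braces in (7) equal $\cos(\phi-\phi')$. Hence
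$$
1+\Delta^2/(R+R')^2\le e^{(x+y)/D}.\tag{8}
$$

For general $w$, the braces equal $1-H_w(a',a)-H_w(1-a',1-a)$. Put $a_Z=Za'+(1-Z)a$. Using $-\log(1-z)\ge z$ and (5), we obtain
$$
wx+(1-w)y\ge D(a-a')^2\,\mathrm E\frac{Z(1-Z)}{a_Z(1-a_Z)}
=D\Delta^2\,\mathrm E\frac{Z(1-Z)}{ZR'^2+(1-Z)R^2+Z(1-Z)\Delta^2}.
$$
Now $Z(1-Z)(R+R')^2\le ZR'^2+(1-Z)R^2$. By (8), the last denominator is thus at most $e^{(x+y)/D}\{ZR'^2+(1-Z)R^2\}$. Therefore
$$
wx+(1-w)y\ge e^{-(x+y)/D}\Delta^2\,\Phi_w(\tau'^2,\tau^2).
$$
Dividing by $\Phi_w$ and taking the infimum over $w$ proves the lemma. ∎

### A.3 Moments of the product statistics

Let $\zeta$ be a vector of independent standard complex Gaussians, with $\mathrm E|\zeta_i|^2=1$. Its monomials are orthogonal, and $\mathrm E|\zeta^{\mathbf a}|^2=\mathbf a!$ for each multi-index $\mathbf a$.

**Lemma 4.** *Suppose the polynomial $Q$ in (3) involves finitely many coordinates. There is $C'=C'(r,\eta)$ such that, for $\ell\le D$,*
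$$
\mathrm E|Q(\zeta)|^{2\ell}\le\ell!\,\{(1+\eta)\sigma+C'\rho(D)\}^{2\ell}.
$$

*Proof.* Let $Q_k$ be the homogeneous part of degree $k$. Put
$$
\tilde Q=\sum_kQ_k/k,\qquad S=\sum_i\partial_iQ\,\overline{\partial_i\tilde Q},\qquad\mu_\ell=\mathrm E|Q(\zeta)|^{2\ell}.
$$
Euler's identity gives $Q=\sum_i\zeta_i\partial_i\tilde Q$. The integration by parts formula $\mathrm E[\bar\zeta_if]=\mathrm E[\partial f/\partial\zeta_i]$ then yields
$$
\mu_\ell=\ell\,\mathrm E[|Q|^{2\ell-2}S].
$$
In particular $\mathrm ES=\mu_1=\sigma^2$. With $W=\|S-\sigma^2\|_D$, Hölder's inequality gives
$$
\mu_\ell\le\ell\sigma^2\mu_{\ell-1}+\ell\mu_\ell^{1-1/\ell}W.
$$
Let $M=\max_{1\le\ell\le D}(\mu_\ell/\ell!)^{1/\ell}$, and apply this inequality at a maximizing $\ell$. Since $\ell\le e(\ell!)^{1/\ell}$,
$$
M\le\sigma^2+eW.\tag{9}
$$

It remains to bound $W$. Regard $\mathrm{Re}\,Q_k$ and $\mathrm{Im}\,Q_k$ as polynomials in real standard Gaussians. Their derivatives of order below $k$ have mean zero, by rotation invariance. Their $k$th derivatives consist of $2^k$ blocks, each equal to $0$ or $\pm2^{-k/2}k!A_k$. Lemma 1 gives, for $q\ge2$,
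$$
\|Q_k(\zeta)\|_q\le C\sqrt q\,\{\sigma+\rho(q)\}.
$$

Let $\zeta',\zeta''$ be independent copies of $\zeta$. The variables $\nabla Q_k(\zeta)[\zeta']$ and $\nabla^2Q_k(\zeta)[\zeta',\zeta'']$ are Fourier coefficients in $(\phi,\psi)$ of $Q_k(\zeta+e^{i\phi}\zeta'+e^{i\psi}\zeta'')$. Their $L_q$ norms are therefore at most $3^{k/2}\|Q_k(\zeta)\|_q$. For a fixed vector $v$ and matrix $A$, we have $\|v\cdot\zeta'\|_q\ge c\sqrt q\,|v|$ with an absolute $c>0$. Applying this twice gives $\|A[\zeta',\zeta'']\|_q\ge c^2q\|A\|_{\rm op}$. Hence
$$
\big\||\nabla Q_k|\big\|_q\le C\{\sigma+\rho(q)\},\qquad
\big\|\|\nabla^2Q_k\|_{\rm op}\big\|_q\le Cq^{-1/2}\{\sigma+\rho(q)\}.\tag{10}
$$

The real gradients of $\mathrm{Re}\,S$ and $\mathrm{Im}\,S$ have length at most $C(\sum_k|\nabla Q_k|)(\sum_k\|\nabla^2Q_k\|_{\rm op})$. Apply the second part of Lemma 1 and Hölder's inequality. Then use (10), with $q=2D$ for the gradients and $q=\nu D$ for the Hessians, where $\nu\ge2$. Since $\rho(\nu D)\le\nu^{r/2}\rho(D)$,
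$$
W\le C\{\sigma+\rho(D)\}\{\nu^{-1/2}\sigma+\nu^{r/2}\rho(D)\}.
$$
Choose $\nu$ with $eC\nu^{-1/2}\le\eta$. Then (9) gives $M\le\{(1+\eta)\sigma+C'\rho(D)\}^2$. ∎

**Lemma 5.** *Under the assumptions of Theorem 1, for every $j$ and $0\le z\le L$, with probability at least $1-4\varepsilon^{-1}e^{-z}$ we have $b_0b_1>0$ and $B_j(\theta_j,\tau_j)<e^z$.*

*Proof.* Choose $c$ in (A2) so that $K\le\eta n_1$ and $L\le\eta^2n_1/2$. By the multiplicative Chernoff bound, the event $\tilde n_0\ge(1-\eta)N_0$ fails with probability at most $e^{-L}$. Condition on a selection of controls in this event.

For $k\le rD$, the number of ordered $k$-tuples from distinct blocks of class $l$ is
$$
M_{l,k}=K(K-1)\cdots(K-k+1)\,b_l^k\ge\{(1-3\eta)N_l\}^k,\tag{11}
$$
because $rD\le\eta K$ and $Kb_l\ge(1-2\eta)N_l$.

Choose orthonormal bases of $L_0^2(P_0)$ and $L_0^2(P_1)$. Suppose first that $h$ is a finite combination of products of basis functions and constants, with one factor per argument. For a multi-index $\mathbf a$, form the product with $|\mathbf a|$ separate arguments in which the $i$th basis function occurs $a_i$ times. Let $W^{(l)}_{\mathbf a}$ be its average over the tuples counted in (11).

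Two such products have nonzero inner product only if they assign the same basis functions to the same observations. Each tuple has $\mathbf a!$ matching tuples. Thus the $W^{(l)}_{\mathbf a}$ are orthogonal, and
$$
\mathrm E(W^{(l)}_{\mathbf a})^2=\mathbf a!/M_{l,|\mathbf a|}.
$$

By (3), $Q$ is obtained from the expansion of $h-\theta$ by replacing each basis function of class $l$ with its coordinate divided by $\sqrt{N_l}$. Write $Q^\ell=\sum c_{\mathbf a,\mathbf b}\,f_0^{\mathbf a}f_1^{\mathbf b}$ in these coordinates. Multiplying $\ell$ expansions on disjoint tuples and averaging gives
$$
U_\ell(\theta)=\sum_{\mathbf a,\mathbf b}c_{\mathbf a,\mathbf b}\,N_0^{|\mathbf a|/2}N_1^{|\mathbf b|/2}\,W^{(0)}_{\mathbf a}W^{(1)}_{\mathbf b}.
$$
Here $|\mathbf a|+|\mathbf b|\le r\ell$. Orthogonality and (11) yield
$$
\mathrm EU_\ell(\theta)^2\le(1-3\eta)^{-r\ell}\sum c_{\mathbf a,\mathbf b}^2\,\mathbf a!\,\mathbf b!=(1-3\eta)^{-r\ell}\,\mathrm E|Q(\zeta)|^{2\ell}.
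$$
Our choice of $\eta$ ensures $(1-3\eta)^{-r/2}(1+\eta)(1+\varepsilon/3)\le1+\varepsilon$. Also $\rho(D)\le(3/\varepsilon)^{r/2}\rho(L)$. With $C(r,\varepsilon)$ large enough in Theorem 1, Lemma 4 gives
$$
\mathrm EU_\ell(\theta)^2\le\ell!\,\{\tau_j/(1+\varepsilon/3)\}^{2\ell}.\tag{12}
$$

For a general $h$, project every argument onto the constants and finitely many basis functions. This preserves $\theta$ and does not increase $\sigma$ or $\rho$. As the projections increase, the kernels converge in $L^2$. By independence, so do their products on disjoint tuples. Hence (12) holds under (A1).

Since $\binom D\ell\ell!\le D^\ell$, we obtain
$$
\mathrm EB_j(\theta_j,\tau_j)\le\sum_{\ell\ge0}(1+\varepsilon/3)^{-2\ell}\le3/\varepsilon.
$$
Markov's inequality bounds the total failure probability by $3\varepsilon^{-1}e^{-z}+e^{-L}\le4\varepsilon^{-1}e^{-z}$. ∎

### A.4 Proof of Theorem 1

For levels at most $L$, the factor in Lemma 3 is at most $e^{L/D}\le1+\varepsilon$.

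(1) The set $\{(t,\tau):B_j(t,\tau)<e^y\}$ is open, and it is nonempty because $B_j\to1$ as $\tau\to\infty$. The infimum defining $\hat T_j$ can thus be taken over rational points, and is measurable.

Suppose $B_j(\theta_j,\tau_j)<e^y$, and put $\lambda=(1+\varepsilon)\sqrt{2y}$. By definition $\hat T_j\le\theta_j+\lambda\tau_j$. By Lemma 3 and (6), every $(t,\tau)$ in the set satisfies $t+\lambda\tau\ge\theta_j-\lambda\tau_j$. So $|\hat T_j-\theta_j|\le\lambda\tau_j$, and Lemma 5 gives the claim.

(2) Suppose $j\in\mathcal F$ is discarded and $B_j(\theta_j,\tau_j)<e^x$. There is $|t|\le\delta$ with $B_j(t,\tau_0)<e^y$. Lemma 3 gives $|\theta_j|\le\delta+(1+\varepsilon)G(\tau_j,\tau_0;x,y)$, contrary to the assumption. Lemma 5 and a union bound over $\mathcal F$ give the claim.

(3) The function $B_j$ is nonincreasing in $\tau$. So $j\in\mathcal I$ is discarded whenever $B_j(\theta_j,\tau_j)<e^y$. By Lemma 5, $\mathrm E|\hat{\mathcal F}\cap\mathcal I|\le4\varepsilon^{-1}pe^{-y}$, and Markov's inequality applies. For the last assertion, take $d=1$ and note that at most $\delta^{-1}\sum_j|\theta_j|$ features have $|\theta_j|>\delta$. ∎

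### A.5 Proof of Theorem 2

The two lower bounds share the following lemma.

**Lemma 6.** *Assume (A3). Let $P,P',R$ be mutually absolutely continuous laws for the data on one feature, and let $b\in(0,1)$ be fixed. Suppose that, under $R$:*

- *$\log(dR/dP)$ has mean at most $(b+o(1))y_*$ and variance $O(y_*)$;*
- *either $R=P'$, or $\alpha>0$ and $\log(dR/dP')$ has mean at most $(b+o(1))x_*$ and variance $O(y_*)$.*

*Draw $\mathcal F$ uniformly among sets of size $m$. Draw the features independently, from $P'$ on $\mathcal F$ and from $P$ elsewhere. Then the success probability of every rule tends to zero.*

*Proof.* Let $\Lambda_j$ be $dP'/dP$ evaluated at feature $j$. The posterior probability of $\mathcal F$ is proportional to $\prod_{j\in\mathcal F}\Lambda_j$. The posterior success probability of a set of size $m+d-1$ is therefore proportional to the $m$th elementary symmetric polynomial of its $\Lambda_j$. So an optimal rule keeps the $m+d-1$ largest values. Break ties with independent uniform variables.

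Let $E$ be an upper tail event for this ordering with $R(E)=y_*^{-1/2}$. Fix $b'\in(b,1)$. Chebyshev's inequality and a change of measure give
$$
P(E)\ge e^{-b'y_*}\{y_*^{-1/2}-O(y_*^{-1})\}.
$$
Thus $(p-m)P(E)/d\to\infty$. With probability tending to one, at least $d$ irrelevant features lie in $E$.

If $R=P'$, then $P'(E^c)\to1$. Otherwise the same argument gives $P'(E^c)\ge(1-o(1))e^{-b'x_*}$, so $mP'(E^c)\to\infty$. In both cases some true feature lies in $E^c$ with probability tending to one. To keep it, the optimal rule must keep $d$ irrelevant features, and then it cannot keep all $m$ true ones. ∎

**Part (1).** Take $x=x_*+\sqrt{y_*}$, $y=y_*+\sqrt{y_*}$, $L=\max(x,y)$ and $\tau_0=(1+2\varepsilon)\bar\sigma_0$. Since $L=O(y_*)$, Condition (A2) holds eventually, and $\rho_j(L)=o(\bar\sigma_0)$ uniformly. We may therefore take $\tau_j=\tau_0$ for irrelevant features and $\tau_j=(1+2\varepsilon)\bar\sigma_1$ for true ones. For true features, Lemma 2 gives
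$$
(1+\varepsilon)G(\tau_j,\tau_0;x,y)=(1+\varepsilon)(1+2\varepsilon)(1+o(1))\Delta_*.
$$
This is eventually below $\Delta$ if $\varepsilon$ is a small enough constant. By Theorem 1(2) and (3), the failure probability is at most $8\varepsilon^{-1}e^{-\sqrt{y_*}}\to0$.

**Part (2).** If $\bar\sigma_1=\bar\sigma_0$, decrease $\bar\sigma_1$ by a fixed factor close to one. This shrinks the class and, by Lemma 2, decreases $\Delta_*$ by at most that factor. So we may assume $\bar\sigma_1\ne\bar\sigma_0$. Increasing $\Delta$ also shrinks the class. By continuity of $G$, we may thus assume
$$
\Delta^2=b\,y_*\,G(\bar\sigma_1,\bar\sigma_0;\alpha,1)^2\quad\text{for a fixed }b\in(0,1).
$$

Put $J=(\bar\sigma_1^2-\bar\sigma_0^2)/\Delta$ and $\lambda_i=\bar\sigma_i^2/J^2$. Then $\lambda_i=l_iy_*$ for distinct positive constants $l_0,l_1$. Let every feature equal $0$ on the controls and $\delta+J(n_1\xi-\lambda_0)$ on the cases. Here $\xi$ is Bernoulli, with parameter $\lambda_0/n_1$ for irrelevant features and $\lambda_1/n_1$ for true ones.

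The kernel means are $\delta$ and $\delta+\Delta$. The squared standard errors are $J^2\lambda_i(1-\lambda_i/n_1)\le\bar\sigma_i^2$, and $\rho=0$. So these laws belong to $\mathcal M_h(\Delta)$, and the controls carry no information.

We have $H_w(\lambda_1,\lambda_0)=\Delta^2\Phi_w(\bar\sigma_1^2,\bar\sigma_0^2)$. The definition of $G$ therefore gives
$$
H_w(l_1,l_0)\le b(w\alpha+1-w),\qquad0<w<1.\tag{13}
$$
Let $I(k,l)=k\log(k/l)-k+l$ and $k_w=l_1^wl_0^{1-w}$. Direct substitution shows
$$
H_w(l_1,l_0)=wI(k_w,l_1)+(1-w)I(k_w,l_0).
$$
If $I(l_1,l_0)\le b$, put $k=l_1$. Otherwise choose $w\in(0,1)$ with $I(k_w,l_0)=b$ and put $k=k_w$. In the second case (13) gives $0<I(k,l_1)\le b\alpha$.

Let $R$ be the law with Bernoulli parameter $ky_*/n_1$. Since $y_*=o(n_1)$, its log-likelihood ratios against the two feature laws have means $\{I(k,l_i)+o(1)\}y_*$ and variances $O(y_*)$. Lemma 6 applies.

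**Part (3).** Here $\sigma\sim\|A_1\|\asymp n_1^{-1/2}$, and the direction of $A_1$ does not depend on $n_1$. Put $\chi=1-\beta/2$. Choose a bounded unit vector $f\in\mathcal H$ with $\langle A_1,f\rangle\ge\chi\|A_1\|$.

For $a=O(\sqrt{y_*})$, let $P^a$ be the law of the subsampled data when class $l$ has density $1+af_l/\sqrt{N_l}$ with respect to $P_l$. These densities tend uniformly to one, so the standard error under $P^a$ is $(1+o(1))\sigma$. By (3), the kernel mean is
$$
Q(af)=a\langle A_1,f\rangle+O(y_*/n_1).
$$
Take $a=\chi(1+\sqrt\alpha)\sqrt{2y_*}$. Since $\chi^2>1-\beta$, this mean eventually has the required size.

Let $P=P^0$, $P'=P^a$ and $R=P^{a_0}$ with $a_0=\chi\sqrt{2y_*}$. A second-order expansion of the logarithm shows that the two log-likelihood ratios in Lemma 6 have variances $O(y_*)$ and means
$$
(1+o(1))\frac{a_0^2}2\sim\chi^2y_*,\qquad(1+o(1))\frac{(a-a_0)^2}2=(1+o(1))\chi^2\alpha y_*.
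$$
If $\alpha=0$, then $R=P'$. Lemma 6 applies with $b=\chi^2$. ∎

### A.6 Proof of Corollary 1

By Lemma 2 it suffices to take $\bar\sigma_0=1$, $\bar\sigma_1^2=1+u$ and $(x,y)=(\alpha,1)$. The claim for $\alpha=1$ is (6).

By (5), uniformly in $w$ as $u\to0$,
$$
\Phi_w(1+u,1)=\frac{w(1-w)}2\Big\{1-\frac{2-w}3u+O(u^2)\Big\}.
$$
Hence $G^2=\inf_w2\{\alpha/(1-w)+1/w\}\{1+(2-w)u/3+O(u^2)\}$. Near-minimizers tend to $1/(1+\sqrt\alpha)$, so
$$
G(\sqrt{1+u},1;\alpha,1)-\big\{\sqrt{2\alpha(1+u)}+\sqrt2\big\}=\frac{\sqrt2\,(1-\sqrt\alpha)}6\,u+o(u).
$$
For $\alpha\ne1$ this takes both signs.

Finally, $w\mapsto H_w(v',v)$ is concave and vanishes at $w=1$. So $H_w(v',v)/(1-w)$ increases to $v'\log(v'/v)-v'+v$ as $w\uparrow1$. This evaluates (2) at $x=0$ and proves the last claim. ∎
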